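\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Om}{\Omega}
\newcommand{\pt}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\vp}{\varphi}
\newcommand{\df}{\,\mathrm d}
\newcommand{\im}{\mathrm i}

\begin{document}

\title{Observability Inequalities for Degenerate Schr\"odinger and Wave Equations with Interior Degeneracy Points of Finite Type}
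\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study boundary observability for the Schr\"odinger and wave equations associated with $-\Div(w\nabla\,\cdot)$ in dimension $N\ge2$, where $w$ vanishes at finitely many interior points. Near each zero we assume only that $w$ is a positive power of a smooth function and has a finite \L ojasiewicz exponent $\al$. No symmetry, homogeneity or multiplier condition is imposed. If $\al<2$, the wave equation is observable in some time and the Schr\"odinger equation in every positive time. This holds in every sufficiently small $C^2$ domain around a zero, and in smooth domains of any size under a geometric control condition on the rays outside the zeros. If $2\le\al<\infty$ at some zero, the wave equation is not observable in any time, even from the whole boundary. For the Schr\"odinger equation the bound $2$ cannot be raised, but we do not prove a general converse. The proof uses a Lipschitz stratification to construct a multiplier with the asymptotically optimal constant, and shows that energy cannot concentrate below the local wavelength.
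\end{abstract}

\section{Introduction}\label{S1}

By the Hilbert Uniqueness Method \cite{Lions}, a conservative system is exactly controllable precisely when its adjoint satisfies an observability inequality. In a degenerate medium the speed of propagation vanishes somewhere, and energy may remain near that place without reaching the observer. A basic question is therefore which degeneracies are compatible with observability, and which number measures their strength.

We consider the problems
\begin{equation}\label{eq:systems}
\begin{cases}
\im\pt_t\vp-\Div(w\nabla\vp)=0 &\text{in }Q,\\
\vp=0 &\text{on }\Sigma,\\
\vp(0)=\vp^0,
\end{cases}
\qquad
\begin{cases}
\pt_t^2\psi-\Div(w\nabla\psi)=0 &\text{in }Q,\\
\psi=0 &\text{on }\Sigma,\\
(\psi,\pt_t\psi)(0)=(\psi^0,\psi^1).
\end{cases}
\end{equation}
Here $\Om\subset\R^N$, $N\ge2$, is a bounded $C^2$ domain with outward normal $\nu$, $Q=\Om\times(0,T)$ and $\Sigma=\pt\Om\times(0,T)$. The coefficient $w$ vanishes on a finite set $Z\subset\Om$ and is smooth and positive on $\overline\Om\setminus Z$. Throughout the paper, each $z\in Z$ is of \emph{finite type}. This means that near $z$
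\begin{equation}\label{eq:type}
w=f^s\ \text{ with }0\le f\in C^\infty,\ s>0,
\qquad
\al(z):=\limsup_{x\to z}\frac{\log w(x)}{\log|x-z|}<\infty .
\end{equation}
The number $\al(z)$ is the \L ojasiewicz exponent of $w$: the minimum of $w$ on the sphere $|x-z|=r$ is comparable to $r^{\al(z)}$. It is automatically finite if $f$ is real analytic. For a nonempty open set $\Gamma\subset\pt\Om$, the inequalities in question are
\begin{align}
\int_\Om w|\nabla\vp^0|^2\df x&\le C\int_0^T\!\!\int_\Gamma|\pt_\nu\vp|^2\df S\df t,\label{eq:S}\\
\int_\Om\big(w|\nabla\psi^0|^2+|\psi^1|^2\big)\df x&\le C\int_0^T\!\!\int_\Gamma|\pt_\nu\psi|^2\df S\df t,\label{eq:W}
\end{align}
for all $\vp^0,\psi^0$ in the space $H_0^1(\Om;w)$ of Section \ref{S2} and all $\psi^1\in L^2(\Om)$.

When $Z$ is empty, these inequalities follow from a suitable multiplier \cite{Lions,Yao} or from the geometric control condition \cite{BLR,Lebeau}. In one dimension, the degenerate wave equation was treated for $w=x^\al$ in \cite{Gueye}, and under the condition $\sup x|w'|/w<2$ in \cite{ACL}. For degeneracy along the boundary in higher dimensions, see \cite{HKT}. Work on an interior degeneracy point in dimension $N\ge2$ has centred on the weight $|x|^\al$; see \cite{YG,YW} for waves and \cite{YGZ} for the heat equation. Our starting point is the paper of Yang, Shokor, Gu and Zhong \cite{YSGZ}. They prove \eqref{eq:S} for $w=|x|^\al$ and $\Gamma=\{x\cdot\nu>0\}$, when $0<\al<2$, $3\al+N>4$ and $T$ is large.

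The multiplier $x\cdot\nabla$ used there relies on an inequality
\begin{equation}\label{eq:classical}
x\cdot\nabla w\le\beta w,\qquad\beta<2 .
\end{equation}
This inequality implies $\al(0)\le\beta$, but it also restricts the shape of $w$ severely. For example, let
\[
w=\big((x_2-x_1^2)^2+x_1^6\big)^s,\qquad\al(0)=6s .
\]
On the curve $x_2=x_1^2-x_1^3$ we have $x\cdot\nabla w/w=s(x_1^{-1}+4)$, so \eqref{eq:classical} fails for every $s$ and every $\beta$. In general the set where $w$ is smallest consists of thin valleys of several dimensions, which may bend, branch and approach one another to high order. The valleys act as waveguides, and at any fixed frequency they become thinner than the wavelength near the zero.

Our main result is that the exponent alone decides whether such a point obstructs the observation of waves. Under \eqref{eq:type} we prove the following.
\begin{itemize}
\item If $\al(0)<2$, then in every sufficiently small $C^2$ domain containing $0$, \eqref{eq:W} holds for some $T$ and \eqref{eq:S} holds for every $T>0$. It is enough to observe a slight enlargement of $\{x\cdot\nu>0\}$.
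\item If $\al(z)\ge2$ for some $z$, then \eqref{eq:W} fails for every $\Om$, $\Gamma$ and $T$.
\item In a smooth domain of any size that satisfies the geometric control condition outside $Z$ (Definition \ref{def:G}), \eqref{eq:W} holds for some $T$ if and only if $\al(z)<2$ for all $z\in Z$. In that case \eqref{eq:S} holds for every $T>0$.
\end{itemize}
The order of vanishing does not give the threshold. The weight $(x_1^2+x_2^{2k})^{1/k}$ vanishes only to order $2/k$ in almost every direction, yet it has $\al(0)=2$ and \eqref{eq:W} fails. To our knowledge, no such characterization was available for general coefficients, even in the plane. For the Schr\"odinger equation we show only that the bound $2$ cannot be raised (Remark \ref{rem:sharp}).

The proof has two parts. First, we replace $x$ by a Lipschitz vector field $H$ with
\[
DH\,\xi\cdot\xi\ge(1-o(1))|\xi|^2,\qquad |H\cdot\nabla w|\le(\al+o(1))w\qquad(x\to0).
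\]
The idea of adapting an expanding vector field to an analytic function through resolution of singularities goes back to Palamodov's work on unstable equilibria \cite{Pal}. We need the exact constant $\al$ and a description of $\Div H$, and we obtain both from the Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mos,Par88,Par94}. Second, the usual multiplier identity differentiates $\Div H$, which varies too quickly across the valleys. We approximate it by a function that varies slowly on the scale of the local wavelength. We then prove that the set where the two differ appreciably carries little energy.

Section \ref{S2} sets up the spaces and reduces observability to a stationary estimate. Section \ref{S3} constructs the multiplier, and Section \ref{S4} approximates its divergence. Section \ref{S5} treats observability, and Section \ref{S6} lists the questions left open. The three statements above are Theorems \ref{thm:local}, \ref{thm:fail} and \ref{thm:global}.

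\section{Solution spaces}\label{S2}

We write $B(x,r)$ for open balls, $B_r=B(0,r)$, $a\vee b=\max(a,b)$, and $\|u\|$ for the norm of a function in $L^2(\Om)$. When a single zero is considered, we place it at the origin and write $\al=\al(0)$.

\subsection{The coefficient}

\begin{lemma}\label{lem:poly}
Let $L=\al/s$. There are a polynomial $g$ and a Lipschitz function $a$, with $a(0)=1$, such that $w=ag^s$ near $0$. As $r\to0$,
\begin{equation}\label{eq:loj}
\min_{|x|=r}g\asymp r^L,\qquad\min_{|x|=r}w\asymp r^\al .
\end{equation}
The order of vanishing $k$ of $g$ at $0$ satisfies $2\le k\le L$.
\end{lemma}

\begin{proof}
Near $0$ we have $f\ge|x|^{L+1}$. Let $g$ be the Taylor polynomial of $f$ of order at least $2L+2$. Then $(f-g)/g$ tends to $0$ and has bounded gradient, so we take $a=(f/g)^s$. The function $r\mapsto\min_{|x|=r}g$ is positive and semialgebraic for small $r>0$. Hence it is asymptotic to a multiple of a power of $r$, and that power is $L$ by \eqref{eq:type}. Finally, $g\le C|x|^k$ gives $k\le L$, and $g\ge0=g(0)$ gives $k\ge2$.
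\end{proof}

\subsection{Solution spaces}

Let $H^1(\Om;w)$ be the Hilbert space of $u\in L^2(\Om)\cap H^1_{\rm loc}(\Om\setminus Z)$ with
\[
\|u\|_{H^1(\Om;w)}^2=\int_\Om\big(|u|^2+w|\nabla u|^2\big)\df x<\infty,
\]
and let $H_0^1(\Om;w)$ be the closure of $C_0^\infty(\Om)$ in it. The form $\int_\Om w|\nabla u|^2$ on $H_0^1(\Om;w)$ defines a nonnegative self-adjoint operator $\A=-\Div(w\nabla\,\cdot)$. Its functional calculus solves \eqref{eq:systems}. Elements of $D(\A)$ are of class $H^2$ outside any neighbourhood of $Z$, up to the boundary.

A multiplier supported near $\pt\Om$, where $w$ is smooth and positive, gives the usual hidden regularity estimates (see \cite{Lions,YSGZ}):
\begin{align}
\|\pt_\nu\psi\|_{L^2(\Sigma)}&\le C_T\big(\|\psi(0)\|_{H^1(\Om;w)}+\|\pt_t\psi(0)\|+\|(\pt_t^2+\A)\psi\|_{L^2(Q)}\big),\label{eq:hidW}\\
\|\pt_\nu\vp\|_{L^2(\Sigma)}&\le C_T\big(\|\vp(0)\|_{H^1(\Om;w)}+\|(\im\pt_t+\A)\vp\|_{L^2(0,T;H_0^1(\Om;w))}\big).\label{eq:hidS}
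\end{align}

\subsection{Spectrum}

We use two abstract results. Both concern a strictly positive operator $\A$ with compact resolvent and an observation operator that is admissible for the wave group.
\begin{enumerate}
\item[(a)] The wave system is exactly observable in some time if, for some $r>0$, the observation operator is uniformly bounded below on the spectral subspaces of its generator that correspond to intervals of length $2r$ (\cite{RTTT}, \cite[Theorem 6.9.3]{TW}).
\item[(b)] If the wave system is exactly observable through an operator acting on its first component, then the Schr\"odinger system on $D(\A^{1/2})$ is exactly observable through the same operator in every positive time (\cite{Miller}, \cite[Theorem 6.7.2]{TW}).
\end{enumerate}

\begin{lemma}\label{lem:spectral}
Assume that $\al(z)<2$ for all $z\in Z$, and that for all large $\tau$
\begin{equation}\label{eq:res}
\tau\|u\|\le C\|(\A-\tau^2)u\|+C\|\pt_\nu u\|_{L^2(\Gamma)},\qquad u\in D(\A).
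\end{equation}
Then \eqref{eq:W} holds for some $T$, and \eqref{eq:S} holds for every $T>0$.
\end{lemma}

\begin{proof}
Apply Hardy's inequality
\[
(N-2+\al)^2\int|x|^{\al-2}|u|^2\df x\le4\int|x|^\al|\nabla u|^2\df x
\]
to a cutoff of $u$ near a zero. By \eqref{eq:loj} it gives $\int_{B_r}|u|^2\le Cr^{2-\al}\|u\|_{H^1(\Om;w)}^2$. Thus $\A$ has compact resolvent. Since $\Om\setminus Z$ is connected, its first eigenvalue $\lambda_1$ is positive.

By elliptic unique continuation in $\Om\setminus Z$, no eigenfunction has $\pt_\nu u=0$ on $\Gamma$. It follows that \eqref{eq:res} holds for all $\tau\ge0$. Otherwise a normalized sequence violating it, with $\tau_n$ bounded, would have a subsequence converging in $D(\A)$ to such an eigenfunction.

Let $\Phi_n$ be orthonormal eigenfunctions with eigenvalues $\lambda_n$. A vector in one of the subspaces in (a) has the form $(u,v)=\sum c_n(\Phi_n,\im\omega_n\Phi_n)$, where $\omega_n^2=\lambda_n$ and $|\omega_n-\tau|\le r$ for some $\tau\in\R$. If $r<\sqrt{\lambda_1}/2$, all the $\omega_n$ have the sign of $\tau$ and are comparable to it. The energy norm of $(u,v)$ is then comparable to $|\tau|\|u\|$, while $\|(\A-\tau^2)u\|\le Cr|\tau|\|u\|$. For small $r$, \eqref{eq:res} gives the hypothesis of (a). Admissibility is \eqref{eq:hidW}, so (a) and (b) apply.
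\end{proof}

\section{Multiplier}\label{S3}

In this section $\al$ may be any positive number.

\subsection{Stratification}

We use the following facts about compact subanalytic sets.
\begin{enumerate}
\item[(F1)] The number of connected components of the intersection of such a set with an affine subspace is bounded independently of the subspace \cite[Theorem 3.14]{BM}.
\item[(F2)] Such a set is the image of a compact real analytic manifold under an analytic map. Given finitely many polynomials, the map can be chosen so that, in suitable coordinates near each point, each of their pullbacks is either zero or a monomial times a nonvanishing analytic function \cite[Theorem 0.1 and Corollary 4.9]{BM}.
\item[(F3)] Such a set has a Lipschitz stratification compatible with any finite family of compact subanalytic subsets \cite[Theorem 1.4]{Par94}.
\end{enumerate}

Apply (F3) to
\[
Y=\{(x,0):|x|\le r_0\}\cup\{(x,g(x)):|x|\le r_0\}\subset\R^{N+1}
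\]
and its subset $\{0\}$. Here $r_0$ is so small that $g>0$ for $0<|x|\le r_0$ and $\operatorname{diam}Y\le1/2$. We obtain compact subanalytic sets
\[
0\in Y^0\subset Y^1\subset\dots\subset Y^N=Y
\]
such that each $M^j=Y^j\setminus Y^{j-1}$ is empty or a submanifold of dimension $j$, with $Y^{-1}=\emptyset$. Put $d_j=\dist(\cdot,Y^j)$ and $d_{-1}=1$. For $p\in M^j$, let $T_p=T_pM^j$, let $P_p$ be the orthogonal projection onto $T_p$, and let $P_p^\perp=I-P_p$. A vector field $V$ on $Y$ is \emph{stratified} if $V(p)\in T_p$ for all $p$. In this subsection and the next, constants depend only on the stratification unless another set is named.

A Lipschitz stratification is characterized by the property that Lipschitz stratified fields extend from any set between two consecutive skeleta, with a controlled Lipschitz constant \cite[Proposition 1.5]{Par88}. We extend the field that equals $0$ on $Y^{j-1}$ and $\xi$ at $p$, one skeleton at a time. This gives the only form of the property that we need.
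\begin{enumerate}
\item[(E)] If $j\ge1$, $p\in M^j$ and $\xi\in T_p$, there is a stratified field $V$ on $Y$ with $V(p)=\xi$ and $\Lip V\le C|\xi|/d_{j-1}(p)$.
\end{enumerate}
Since $P_q^\perp\xi=P_q^\perp(V(p)-V(q))$, it follows that
\begin{equation}\label{eq:verdier}
\|P_q^\perp P_p\|\le C\frac{|p-q|}{d_{j-1}(p)},\qquad p\in M^j,\ q\in Y .
\end{equation}
If also $q\in M^j$, the two tangent spaces have the same dimension, and the left side equals $\|P_p-P_q\|$.

The next lemma measures flatness in the manner of Jones \cite{Jones}. It allows several sheets of $M^j$ to lie very close together.

\begin{lemma}\label{lem:flat}
For $p\in M^j$ let
\[
\beta(p,r)=r^{-1}\sup\{|P_p^\perp(q-p)|:q\in Y^j,\ |q-p|\le r\}.
\]
Then the sum of $\beta(p,r)$ over the dyadic numbers $r\le d_{j-1}(p)$ is at most $C$.
\end{lemma}

\begin{proof}
We have $\beta\le1$, and the case $j=0$ is clear because $Y^0$ is finite. Let $j\ge1$ and $\delta=d_{j-1}(p)$. By \eqref{eq:verdier}, there is $c\in(0,1/8)$ such that $\|P_q-P_p\|\le1/2$ on $Y^j\cap B(p,4c\delta)$. On this manifold $P_p$ is a local diffeomorphism into $T_p$, and the inverse of its differential has norm at most $2$. The set
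\[
\mathcal F=Y^j\cap(p+T_p^\perp)\cap B(p,4c\delta)
\]
therefore consists of isolated points of $Y^j\cap(p+T_p^\perp)$. By (F1), $\#\mathcal F\le C$.

Let $q\in Y^j$ with $|q-p|\le r\le c\delta$. Lift the segment from $P_pq$ to $P_pp$ to a path in $Y^j$ starting at $q$. The lift has length at most $2r$, so it stays in $\overline{B(p,3r)}$ and exists up to an end point $b\in\mathcal F$. Integrating \eqref{eq:verdier} along it gives $|P_p^\perp(q-b)|\le Cr^2/\delta$. Hence
\[
\beta(p,r)\le C\frac r\delta+\sum_{b\in\mathcal F,\ |b-p|\le3r}\frac{|b-p|}r .
\]
Each term has a bounded sum over dyadic $r\le c\delta$. Only boundedly many dyadic numbers lie in $(c\delta,\delta]$.
\end{proof}

We also record a standard volume estimate; compare \cite{YC}.

\begin{lemma}\label{lem:tube}
Let $S\subset\R^N$ be compact and subanalytic, with $\dim S<N$. For all $x$, all $r>0$ and $0<\eta<1$,
\[
|\{y\in B(x,r):\dist(y,S)<\eta r\}|\le C_S\,\eta r^N .
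\]
\end{lemma}

\begin{proof}
Take a cubical grid of mesh $\eta r$ with no vertex in $S$. A closed cube meeting $S\cap B(x,2r)$ has a face of least dimension $e\ge1$ that meets $S$. The relative interior of this face contains a component of the intersection of $S$ with the affine span of the face. There are $O(\eta^{e-N})$ such spans. By (F1) there are $O(\eta^{1-N})$ such cubes. They and their neighbours cover the set in question.
\end{proof}

\subsection{A stratified vector field}

For $x\in Y$ fix a nearest point $\pi_j(x)\in Y^j$. For $0<\rho\le1$ define
\[
\mu_j(x,\rho)=\log\frac{d_{j-1}(x)\vee\rho}{d_j(x)\vee\rho}\ge0,
\qquad
A_j(x,\rho)=\sum_{i=0}^j\mu_i(x,\rho)P^\perp_{\pi_i(x)} .
\]
If $\mu_j>0$, then $\pi_j(x)\in M^j$. Moreover,
\begin{equation}\label{eq:mu}
\sum_{i=0}^j\mu_i=\log\frac1{d_j(x)\vee\rho},
\qquad
\mu_j\le\frac{d_{j-1}(x)-d_j(x)}{d_j(x)\vee\rho}\le\frac{d_{j-1}(\pi_j(x))}{d_j(x)\vee\rho}.
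\end{equation}

\begin{proposition}\label{prop:X}
There is a stratified vector field $X$ on $Y$ such that
\begin{equation}\label{eq:X}
X(y)-X(x)=A_N(x,\rho)(y-x)+O(\rho)
\end{equation}
whenever $x,y\in Y$, $0<\rho\le1$ and $|x-y|\le\rho$.
\end{proposition}

We prepare the proof with three lemmas. The first produces one term of $A_N$, with no tangency requirement.

\begin{lemma}\label{lem:Wj}
For $0\le j\le N$ there is a map $W_j:Y\to\R^{N+1}$, vanishing on $Y^{j-1}$, such that for $x,y,\rho$ as above
\[
W_j(y)-W_j(x)=\mu_j(x,\rho)P^\perp_{\pi_j(x)}(y-x)+O(\rho).
\]
\end{lemma}

\begin{proof}
For dyadic $r\le1$ let $S_r=\{q\in Y^j:d_{j-1}(q)\ge10r\}$, and let $\mathcal N_r$ be a maximal $r$-separated subset of $S_r$. For $q\in\mathcal N_r$ choose smooth functions $0\le\chi_{r,q}\le1$, supported in $B(q,4r)$, with $|\nabla\chi_{r,q}|\le C/r$, whose sum is $1$ within distance $2r$ of $S_r$. Their supports have bounded overlap. Set
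\[
W^r(z)=\sum_{q\in\mathcal N_r}\chi_{r,q}(z)P_q^\perp(z-q),
\qquad W_j=(\log2)\sum_rW^r .
\]
Then $|W^r|\le Cr$ and $\Lip W^r\le C$. Also $W^r(z)=0$ unless $d_j(z)<4r$ and $d_{j-1}(z)>6r$. In particular $W_j=0$ on $Y^{j-1}$.

Fix $x,y,\rho$ and put $p=\pi_j(x)$. The scales $r<\rho$ contribute $O(\rho)$ to $W_j(y)-W_j(x)$. A scale $r\ge\rho$ contributes only if $d_j(x)<5r<d_{j-1}(x)$. Call $r$ \emph{principal} if
\[
d_j(x)\vee\rho\le r\le d_{j-1}(x)/20 .
\]
Only boundedly many contributing scales $r\ge\rho$ are not principal, and each gives $O(\rho)$. The number of principal scales is $\mu_j(x,\rho)/\log2+O(1)$.

If $r$ is principal, then $d_{j-1}(p)\ge19r$, so $p\in S_r$. The segment $[x,y]$ lies in $\overline{B(p,2r)}$, and on this ball
\[
W^r(z)-P_p^\perp(z-p)=\sum_q\chi_{r,q}(z)\big[(P_q^\perp-P_p^\perp)(z-q)-P_p^\perp(q-p)\big].
\]
Only points with $|q-p|\le6r$ occur. By \eqref{eq:verdier}, the derivative of the right side is at most $C\big(r/d_{j-1}(p)+\beta(p,8r)\big)$. By Lemma \ref{lem:flat}, these bounds have a bounded sum over the principal scales.
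\end{proof}

The second lemma moves finitely many points along their strata, so that each mutual distance $\rho$ grows at the relative rate $\log(1/\rho)+O(1)$.

\begin{lemma}\label{lem:vel}
For any points $p_1,\dots,p_m\in Y$ with $m\le N+2$, there are vectors $v_i\in T_{p_i}$ such that
\begin{equation}\label{eq:vel}
v_i-v_l=\Big(\log\frac1{|p_i-p_l|}\Big)(p_i-p_l)+O(|p_i-p_l|),
\end{equation}
with $v_i=v_l$ if $p_i=p_l$. The implied constant does not depend on the points.
\end{lemma}

\begin{proof}
Let $p_i\in M^{j_i}$. There are finitely many possible lists $(j_1,\dots,j_m)$, so we fix one. By (F2), there is an analytic map $\phi=(\phi_1,\dots,\phi_m)$ from a compact manifold onto $Y^{j_1}\times\dots\times Y^{j_m}$ with the following property. The manifold is covered by finitely many compact coordinate cubes, on each of which every component $G$ of every $\phi_i-\phi_l$ is zero or a monomial times a nonvanishing analytic function.

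Choose a point $y$ in one of the cubes with $\phi(y)=(p_1,\dots,p_m)$. At that point put
\[
E=\sum_by_b\log\frac1{|y_b|}\,\frac\pt{\pt y_b},\qquad v_i=\mathrm d\phi_i(E),
\]
where a coefficient is $0$ if $y_b=0$. The coefficients of $E$ are bounded. Near $y$ the map $\phi_i$ takes values in $M^{j_i}$, so $v_i\in T_{p_i}$.

If $G(y)=0$, then $EG=0$. Otherwise $EG=G\big(\log(1/|G|)+O(1)\big)$. With $\rho=|p_i-p_l|\ge|G|$ we have $|G|\log(\rho/|G|)\le\rho$. Thus $EG=G\log(1/\rho)+O(\rho)$, which is \eqref{eq:vel}.
\end{proof}

We call a stratified field \emph{admissible} if its Lipschitz constant is bounded by a constant depending only on the stratification. The third lemma shows that such fields absorb the difference between the expansions in \eqref{eq:X} and \eqref{eq:vel}.

\begin{lemma}\label{lem:absorb}
Let $x\in Y^j$, $0<\rho\le1$ and $|\zeta|\le\rho$. There is an admissible field $V$ with
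\[
\big(A_j(x,\rho)-\log(1/\rho)I\big)\zeta=V(x)+O(\rho).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, the left side is $\sum_{i=1}^j\xi_i$, where $\xi_i=-\mu_iP_{\pi_i(x)}\zeta$. Suppose $\mu_i>0$. By (E) and \eqref{eq:mu}, there is a stratified field $V_i$ with
\[
V_i(\pi_i(x))=\xi_i,\qquad\Lip V_i\le\frac{C\rho}{d_i(x)\vee\rho}\le C .
\]
Then $|V_i(x)-\xi_i|\le C\rho$. Take $V=\sum V_i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:X}]
Starting with $X_{-1}=0$, we construct fields $X_j$ on $Y$ that satisfy \eqref{eq:X} with $A_j$ in place of $A_N$ and have $X_j(p)\in T_p$ for $p\in Y^j$. Then we take $X=X_N$.

{\it Step 1. Reduction.} The field $X'=X_{j-1}+W_j$ satisfies \eqref{eq:X} with $A_j$, and it is tangent to the strata of $Y^{j-1}$. Let
\[
b(p)=P_p^\perp X'(p),\qquad p\in Y^j .
\]
It suffices to prove that $b$ is Lipschitz, for we can then subtract a Lipschitz extension of $b$ from $X'$. This is clear for $j=0$, so let $j\ge1$.

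{\it Step 2. Passing from one point to another.} Let $x,y\in Y^j$, let the vectors $v_x,v_y$ be related as in \eqref{eq:vel}, and let $V$ be admissible. We claim that there is an admissible $V'$ with
\begin{equation}\label{eq:transfer}
X'(x)-v_x-V'(x)=X'(y)-v_y-V(y)+O(|x-y|).
\end{equation}
This is trivial if $x=y$. Otherwise put $\rho=|x-y|$. By Lemma \ref{lem:absorb},
\[
X'(x)-X'(y)-(v_x-v_y)=\big(A_j(x,\rho)-\log(1/\rho)I\big)(x-y)+O(\rho)=V''(x)+O(\rho)
\]
with $V''$ admissible. Since $V(x)=V(y)+O(\rho)$, we can take $V'=V+V''$.

{\it Step 3. A chain of nearest points.} Let $p\in M^j$ and $q\in Y^j$. Put $p_j=p$ and $p_{i-1}=\pi_{i-1}(p_i)$ for $1\le i\le j$. Lemma \ref{lem:vel} gives vectors $v_0,\dots,v_j,v_q$ at $p_0,\dots,p_j,q$. We show by induction that for $i\le j-1$
\begin{equation}\label{eq:chain}
X'(p_i)=v_i+V_i(p_i)\quad\text{with }V_i\text{ admissible}.
\end{equation}
For $i=0$ this holds with $V_0=0$, because $T_{p_0}=\{0\}$. If it holds for $i-1$, where $1\le i\le j$, then \eqref{eq:transfer} gives
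\begin{equation}\label{eq:error}
R_i:=X'(p_i)-v_i-V'(p_i)=O(d_{i-1}(p_i))
\end{equation}
with $V'$ admissible. Suppose $i\le j-1$, so that $R_i\in T_{p_i}$. If $p_i\in Y^{i-1}$, then $R_i=0$. Otherwise $p_i\in M^i$, and by (E) the vector $R_i$ is the value at $p_i$ of an admissible field. This proves \eqref{eq:chain}. In particular \eqref{eq:error} holds for $i=j$.

{\it Step 4. The Lipschitz bound.} We have $b(p)=P_p^\perp R_j$ and $|R_j|\le Cd_{j-1}(p)$. If $q\in Y^{j-1}$, then $b(q)=0$ and $|b(p)|\le C|p-q|$. If $q\in M^j$, apply \eqref{eq:transfer} from $p$ to $q$ and project by $P_q^\perp$. This gives $b(q)=P_q^\perp R_j+O(|p-q|)$. By \eqref{eq:verdier},
\[
|b(p)-b(q)|\le\|P_p-P_q\|\,|R_j|+C|p-q|\le C|p-q| .
\]
Since $b=0$ on $Y^{j-1}$, all cases are covered.
\end{proof}

\subsection{The multiplier}

Write $\ell(x)=\log(1/|x|)$.

\begin{theorem}\label{thm:H}
Let $0$ be a zero of finite type. There are $R_0\in(0,1/2)$, $C>0$ and a smooth vector field $H$ on $B_{R_0}\setminus\{0\}$ such that
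\begin{gather}
|H(x)-x|\le C|x|/\ell,\qquad\|DH\|\le C,\label{eq:H1}\\
DH\,\xi\cdot\xi\ge(1-C/\ell)|\xi|^2\quad(\xi\in\R^N),\qquad|H\cdot\nabla w|\le(\al+C/\ell)w,\label{eq:H2}\\
\Big|\Div H-\frac1\ell\sum_{j=0}^{N-1}\log\frac1{\delta_j}\Big|\le\frac C\ell .\label{eq:H3}
\end{gather}
Here the $\delta_j$ are $1$-Lipschitz functions with
\begin{equation}\label{eq:delta}
|x|=\delta_0\ge\delta_1\ge\dots\ge\delta_{N-1}\ge|x|^L\vee\dist(x,S)
\end{equation}
for some compact subanalytic set $S\subset\R^N$ of dimension less than $N$.
\end{theorem}

\begin{proof}
Identify $x\in\R^N$ with $(x,0)$, and let $\Pi$ be the orthogonal projection onto $\R^N$. We take $|x|$ small, so that $d_0(x)=|x|$. Near $x\ne0$ the set $Y$ lies in $\R^N$. Hence $T_x\subset\R^N$, and $X$ restricts to a vector field on a ball of $\R^N$. It vanishes at $0$ and is continuous by \eqref{eq:X}.

{\it Step 1. Size of $X$ and its action on $g$.} Taking $y=0$ and $\rho=|x|$ in \eqref{eq:X} gives
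\begin{equation}\label{eq:Xsize}
X(x)=\ell(x)x+O(|x|).
\end{equation}
Next take $y=(x,g(x))$ and $\rho=g(x)$. Since $\|A_N(x,\rho)\|\le\log(1/\rho)$, we obtain from \eqref{eq:loj}
\[
|X(y)-X(x)|\le g\big(\log(1/g)+C\big)\le g(L\ell+C).
\]
The vector $X(y)$ is tangent to the graph of $g$, so it is orthogonal to $(-\nabla g,1)$. As $|\nabla g|\le C|x|$, it follows that
\begin{equation}\label{eq:Xg}
|X\cdot\nabla g|=\big|(X(y)-X(x))\cdot(-\nabla g,1)\big|\le g(L\ell+C).
\end{equation}

{\it Step 2. The linear part.} Let $\mathsf B(x,\rho)$ be the restriction of $\Pi A_N(x,\rho)$ to $\R^N$. For $\rho\le|x|$ we have $\mu_0=\ell$ and $P^\perp_{\pi_0(x)}=I$. Therefore
\begin{equation}\label{eq:B}
\ell I\le\mathsf B(x,\rho)\le\log(1/\rho)I .
\end{equation}
Let $\mathbf e$ be the last basis vector of $\R^{N+1}$. If $\mu_j>0$ and $p=\pi_j(x)$, then $\tr(\Pi P_p^\perp\Pi)=N-j+|P_p\mathbf e|^2$. Since $\mathbf e\perp T_x$, \eqref{eq:verdier} gives $|P_p\mathbf e|\le Cd_j(x)/d_{j-1}(p)$. Thus $\mu_j|P_p\mathbf e|^2\le C$ by \eqref{eq:mu}. Summing over $j$, we find
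\begin{equation}\label{eq:trB}
\tr\mathsf B(x,\rho)=\sum_{j=0}^N(N-j)\mu_j+O(1)=\sum_{j=0}^{N-1}\log\frac1{d_j(x)\vee\rho}+O(1).
\end{equation}

{\it Step 3. Smoothing.} Let $X^\rho$ be the convolution of $X$ with an even mollifier supported in $B_\rho$. This operation preserves affine maps. On $B(x,\rho)$, the field $X$ differs by $O(\rho)$ from $X(x)+\mathsf B(x,\rho)(\cdot-x)$. Hence
\[
X^\rho(x)=X(x)+O(\rho),\qquad D_xX^\rho(x)=\mathsf B(x,\rho)+O(1),\qquad\pt_\rho X^\rho(x)=O(1).
\]
Define
\[
\widetilde X(x)=X^{|x|^L}(x),\qquad H=\widetilde X/\ell,\qquad\delta_j=d_j\vee|x|^L,\qquad S=\Pi(Y^{N-1}).
\]
Since $|\widetilde X-X|\le C|x|^L\le Cg$, the field $\widetilde X$ also satisfies \eqref{eq:Xsize} and \eqref{eq:Xg}. Moreover,
\[
DH=\ell^{-1}\mathsf B(x,|x|^L)+O(1/\ell).
\]
All the assertions now follow from \eqref{eq:Xsize}--\eqref{eq:trB}, together with $w=ag^s$ and $sL=\al$.
\end{proof}

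\section{Approximation}\label{S4}

In this section $\al<2$, and $\Om$ is a $C^2$ domain with $0\in\Om\subset B_R$, where $R\le R_0/2$. For $\tau\ge1$ and real $u\in D(\A)$ we write
\[
F=(\A-\tau^2)u,\qquad e(u)=w|\nabla u|^2+\tau^2u^2 .
\]

\subsection{The local wavelength}

Decrease $R_0$ so that $w=ag^s$ and $1/2\le a\le2$ on $\overline{B_{R_0}}$, and so that some derivative of $g$ of order $k$ does not vanish there. Put $\sigma=2/s$. Then $\sigma>L\ge k$. In analogy with the critical radius of a polynomial potential \cite{Shen}, define
\[
h(x)=c_0\max_{|\gamma|\le k}\big(\tau^{-\sigma}|\pt^\gamma g(x)|\big)^{1/(\sigma-|\gamma|)},
\qquad
g_{x,\tau}(z)=\frac{g(x+h(x)z)}{(\tau h(x))^\sigma}.
\]

\begin{lemma}\label{lem:h}
The constant $c_0>0$ can be chosen so that, on $B_{R_0}$ and for all large $\tau$,
\[
0<h\le C/\tau,\qquad\Lip h\le1/10,\qquad w\le C\tau^2h^2 .
\]
Among the coefficients of $g_{x,\tau}$ of degree at most $k$, the largest modulus lies between two positive constants. The coefficients of higher degree are $O(1/\tau)$.
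\end{lemma}

\begin{proof}
First take $c_0=1$. The bounds $0<h\le C/\tau$ are clear. By definition $\max_{|\gamma|\le k}|\pt^\gamma g_{x,\tau}(0)|=1$, and the case $\gamma=0$ gives $w\le2\tau^2h^2$. The nonvanishing derivative of order $k$ gives $h^k(\tau h)^{-\sigma}\le C$. Hence the coefficients of higher degree are $O(h)$.

Locally, $h$ is a maximum of finitely many smooth positive functions. At almost every $x$ there is a maximizing index $\gamma$ for which
\[
|\nabla h(x)|=\frac1{\sigma-|\gamma|}\,\frac{|\nabla\pt^\gamma g_{x,\tau}(0)|}{|\pt^\gamma g_{x,\tau}(0)|}\le C .
\]
Multiplying $h$ by a small constant makes $\Lip h\le1/10$ and changes only the other constants.
\end{proof}

\subsection{Non-concentration of energy}

\begin{lemma}\label{lem:nonconc}
For every $\varepsilon>0$ there are $\eta>0$ and $\tau_0$ with the following property. Suppose that $\tau\ge\tau_0$, that $B(x,2h(x))\subset\Om$, and that $G\subset B(x,h(x))$ is measurable with $|G|\le\eta h(x)^N$. Then for all real $u\in D(\A)$,
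\[
\int_Ge(u)\le\varepsilon\int_{B(x,2h(x))}\big(e(u)+\tau^{-2}F^2\big).
\]
\end{lemma}

\begin{proof}
We argue by contradiction, in five steps.

{\it Step 1. Rescaling.} Take counterexamples with $\tau_n\to\infty$ and $\eta_n\to0$. Rescale the balls to $B_2$ and normalize. We obtain weights $w_n=a_ng_n^s$, where $g_n=g_{x_n,\tau_n}$, functions $U_n,F_n$, and sets $G_n\subset B_1$ such that
\[
-\Div(w_n\nabla U_n)=F_n,\qquad\int_{B_2}\big(w_n|\nabla U_n|^2+U_n^2+F_n^2\big)\le C,
\]
\[
|G_n|\to0,\qquad\int_{G_n}\big(w_n|\nabla U_n|^2+U_n^2\big)\ge\varepsilon .
\]
By Lemma \ref{lem:h}, we may assume that $g_n$ tends to a nonzero polynomial $P\ge0$ of degree at most $k$. We may also assume that $w_n$ tends uniformly on $B_2$ to $w_\infty=a_\infty P^s$, with $a_\infty>0$ constant.

Let $\mathcal Z=\{P=0\}$, a null set. Along a subsequence, $U_n\rightharpoonup U$ in $H^1_{\rm loc}(B_2\setminus\mathcal Z)$, and
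\[
U_n\rightharpoonup U,\qquad\sqrt{w_n}\nabla U_n\rightharpoonup\sqrt{w_\infty}\nabla U,\qquad F_n\rightharpoonup F_\infty\qquad\text{in }L^2(B_2).
\]
Here $\nabla U$ is computed off $\mathcal Z$. We obtain a contradiction if the first two limits are strong in $L^2(B_1)$.

{\it Step 2. The weight on lines.} Let $P$ vanish to order $q\ge1$ at a point of $B_2$. Then $qs\le ks\le\al<2$. Choose orthonormal coordinates $(z',y)\in\R^{N-1}\times\R$ centred at this point, such that $P(0,\cdot)$ vanishes to order exactly $q$. Fix a small $b>0$ such that $P(0,\cdot)$ has no other complex zero in $|y|\le3b$.

By Rouch\'e's theorem, for $z'$ in a small ball $D$ and large $n$, the polynomial $g_n(z',\cdot)$ has exactly $q$ zeros in this disc, all of modulus less than $b$. Its quotient by the corresponding linear factors is uniformly bounded below on the circle, and hence on the disc. Let $y_1,\dots,y_q$ be the real parts of the zeros; they depend on $n$ and $z'$. Then
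\begin{equation}\label{eq:product}
w_n(z',y)\ge c\prod_{i=1}^q|y-y_i|^s\qquad\text{on }\mathcal C=D\times(-2b,2b)\Subset B_2 .
\end{equation}
The same argument applies to $w_\infty$.

{\it Step 3. Strong convergence of $U_n$.} Put $\theta=qs/2<1$ and $\varrho(y)=\min_i|y-y_i|$. Fix $z'$ and $y\in(-b,b)$ with $\varrho(y)>0$. At least half of the $y_i$ lie on one side of $y$. Suppose that $q_-\ge q/2$ of them lie to the left; the other case is symmetric. For $y'>y$,
\[
\prod_{i=1}^q|y'-y_i|^s\ge\varrho(y)^\theta\,(y'-y)^{q_-s-\theta}\prod_{y_i>y}|y'-y_i|^s .
\]
The exponents of the factors depending on $y'$ are nonnegative and add up to $\theta<1$. H\"older's inequality therefore gives
\[
\int_y^{2b}\frac{\mathrm dy'}{w_n(z',y')}\le C\varrho(y)^{-\theta}.
\]
Since $w_n$ has at most one zero, $U_n$ is absolutely continuous on almost every line. Compare $U_n(z',y)$ with $U_n(z',y')$ and average over $y'\in(b,2b)$. We get
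\[
U_n(z',y)^2\le C\varrho(y)^{-\theta}\int_{-2b}^{2b}\big(w_n|\pt_yU_n|^2+U_n^2\big)(z',y')\df y' .
\]
For any measurable $J$ we have $\int_J\varrho^{-\theta}\le C|J|^{1-\theta}$. By \eqref{eq:product} for $w_\infty$, the length of $\{|y|<b:P(z',y)<\delta\}$ tends to $0$ with $\delta$, uniformly in $z'$. So the integral of $U_n^2$ over $\{P<\delta\}\cap(D\times(-b,b))$ is small, uniformly in large $n$. Rellich's theorem applies away from $\mathcal Z$. Hence $U_n\to U$ in $L^2_{\rm loc}(B_2)$.

{\it Step 4. Testing the limit equation.} Passing to the limit gives
\begin{equation}\label{eq:limit}
\int w_\infty\nabla U\cdot\nabla\phi=\int F_\infty\phi,\qquad\phi\in C_0^\infty(B_2).
\end{equation}
Let $\chi\in C_0^\infty(B_2)$. We show that $\phi=\chi U$ is allowed in \eqref{eq:limit}, by approximating it with test functions in the norm $\big(\int w_\infty|\nabla\phi|^2+\phi^2\big)^{1/2}$.

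Let $P_0$ be the square-free part of $P$, and let $\mathcal Z'=\{P_0=0,\ \nabla P_0=0\}$. This algebraic set has dimension at most $N-2$, so it has zero $H^1$ capacity. Near a point of $\mathcal Z\setminus\mathcal Z'$, the set $\mathcal Z$ is a smooth hypersurface and $w_\infty\asymp d^{qs}$, where $d=\dist(\cdot,\mathcal Z)$ and $q$ is the order of $P$ at that point. If $qs<1$, then \eqref{eq:product} bounds $1/w_n$ in $L^r(\mathcal C)$ for some $r>1$. Then $U_n$ is bounded in $W^{1,2r/(r+1)}(\mathcal C)$, and so $U\in W^{1,1}(\mathcal C)$. The reductions below preserve this local property.

By truncation, we may assume that $\phi$ is bounded. There are Lipschitz cutoffs with values in $[0,1]$ that vanish near $\mathcal Z'$, tend to $1$ almost everywhere, and have gradients tending to $0$ in $L^2(B_2)$. So we may assume that $\phi$ vanishes near $\mathcal Z'$. A partition of unity leaves three cases.
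\begin{itemize}
\item If $\phi$ is supported away from $\mathcal Z$, mollification suffices.
\item If $\phi$ is supported near a point with $qs\ge1$, multiply it by a cutoff that is $0$ for $d<\delta^2$, is $1$ for $d>\delta$, and is affine in $\log d$ in between. The weighted energy of this cutoff is $O(1/|\log\delta|)$. This reduces the case to the previous one.
\item If $\phi$ is supported near a point with $qs<1$, then $\phi\in W^{1,1}$ and $d^{qs}$ is locally a Muckenhoupt $A_2$ weight. The mollifications of $\nabla\phi$ converge in the weighted $L^2$ space, because the maximal operator is bounded there.
\end{itemize}

{\it Step 5. Convergence of the energies.} Take $\chi\ge0$ with $\chi=1$ on $B_1$. By Steps 3 and 4,
\begin{align*}
\int\chi w_n|\nabla U_n|^2&=\int\chi F_nU_n-\int w_nU_n\nabla U_n\cdot\nabla\chi\\
&\longrightarrow\int\chi F_\infty U-\int w_\infty U\nabla U\cdot\nabla\chi=\int\chi w_\infty|\nabla U|^2 .
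\end{align*}
Thus $\sqrt{w_n}\nabla U_n$ also converges strongly in $L^2(B_1)$, which is the required contradiction.
\end{proof}

\subsection{Approximation of the divergence}

Put $\ell_R=\log(1/R)$ and
\[
m(x)=\frac{\sum_{j=0}^{N-1}\log\big(1/(\delta_j(x)\vee h(x))\big)}{\log\big(1/(|x|\vee h(x))\big)} .
\]

\begin{proposition}\label{prop:m}
For $\tau\ge\tau_0(\Om,R)$, the function $m$ is Lipschitz on $\Om$ and $0\le m\le NL$. For all real $u\in D(\A)$,
\[
\int_\Om|\Div H-m|\,e(u)+\int_\Om w|u||\nabla u||\nabla m|\le\frac C{\ell_R}\int_\Om\big(e(u)+F^2\big),
\]
where $C$ does not depend on $R$, $\Om$ or $\tau$.
\end{proposition}

\begin{proof}
For large $\tau$ we have $h\le R$, so the denominator of $m$ is at least $\ell_R$. By \eqref{eq:delta}, $\delta_j\vee h\ge(|x|\vee h)^L$, which gives $0\le m\le NL$. Each logarithm has gradient at most $1/h$. Hence $|\nabla m|\le C/(h\ell_R)$. Since $\sqrt w\le C\tau h$, the second integral is at most $C\ell_R^{-1}\int e(u)$.

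Let $m_0=\ell^{-1}\sum_j\log(1/\delta_j)$. Then $0\le m_0\le NL$, and $|\Div H-m_0|\le C/\ell_R$ by \eqref{eq:H3}. We have $m=m_0$ unless $\delta_{N-1}<h$. In that case $|x|^L\le C/\tau$, so $\ell\ge c\log\tau$. Define
\[
G=\{x\in\Om:\delta_{N-1}(x)<h(x)/\log\tau\}.
\]
Outside $G$, the numerators of $m$ and $m_0$ differ by at most $N\log\log\tau$, and their denominators by at most $\log\log\tau$. Therefore
\[
|m-m_0|\le C\frac{\log\log\tau}{\log\tau}\qquad\text{on }\Om\setminus G .
\]

It remains to estimate the energy in $G$. By Vitali's lemma and $\Lip h\le1/10$, we can cover $G$ by balls $B(x_i,h(x_i))$, with $x_i\in G$, whose doubles have bounded overlap. The set $G$ shrinks to $0$ as $\tau\to\infty$, so the doubles lie in $\Om$ for large $\tau$. By \eqref{eq:delta} and Lemma \ref{lem:tube},
\[
|G\cap B(x_i,h(x_i))|\le Ch(x_i)^N/\log\tau .
\]
Apply Lemma \ref{lem:nonconc} with $\varepsilon=1/\ell_R$ and sum over $i$. For large $\tau$ this gives $\int_Ge(u)\le C\ell_R^{-1}\int_\Om(e(u)+F^2)$.
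\end{proof}

\section{Observability}\label{S5}

\subsection{Observability near a degeneracy point}

\begin{proposition}\label{prop:stat}
Let $\al<2$. There is $R>0$ with the following property. For every $C^2$ domain with $0\in\Om\subset B_R$, all $\tau\ge\tau_0(\Om)$ and all $u\in D(\A)$,
\begin{equation}\label{eq:stat}
\int_\Om\big(w|\nabla u|^2+\tau^2|u|^2\big)\le C\|(\A-\tau^2)u\|^2+C\int_{\pt\Om}w|\pt_\nu u|^2(H\cdot\nu)_+\df S .
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $u$ is real. Multiply $(\A-\tau^2)u=F$ by $H\cdot\nabla u+\frac12mu$ and integrate by parts. This gives
\begin{equation}\label{eq:rellich}
\begin{split}
\int_\Om\Big(w\,DH\nabla u\cdot\nabla u-\tfrac12(H\cdot\nabla w)|\nabla u|^2\Big)
={}&\frac12\int_{\pt\Om}w|\pt_\nu u|^2H\cdot\nu+\int_\Om F\big(H\cdot\nabla u+\tfrac12mu\big)\\
&+\frac12\int_\Om(\Div H-m)\big(w|\nabla u|^2-\tau^2u^2\big)\\
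&-\frac12\int_\Om wu\nabla u\cdot\nabla m .
\end{split}
\end{equation}
To justify the identity at the origin, first replace $H$ by $\zeta_\delta H$, where $\zeta_\delta$ is $0$ on $B_\delta$, is $1$ outside $B_{2\delta}$, and has $|\nabla\zeta_\delta|\le C/\delta$. Since $|H|\le C|x|$, the terms containing $\nabla\zeta_\delta$ are $O\big(\int_{B_{2\delta}}e(u)\big)$ and tend to $0$. The other terms converge by \eqref{eq:H1}, \eqref{eq:H2} and the bound $|H|\le C|x|\le C\sqrt w$. The function $mu$ belongs to $H_0^1(\Om;w)$, so it needs no cutoff.

Let $\mathcal E=\int_\Om e(u)$. By \eqref{eq:H2}, \eqref{eq:rellich} and Proposition \ref{prop:m},
\[
\Big(1-\frac\al2-\frac C{\ell_R}\Big)\int_\Om w|\nabla u|^2
\le\frac12\int_{\pt\Om}w|\pt_\nu u|^2(H\cdot\nu)_++C\|F\|\mathcal E^{1/2}+\frac C{\ell_R}\big(\mathcal E+\|F\|^2\big).
\]
Testing the equation with $u$ gives
\[
2\int_\Om w|\nabla u|^2=\mathcal E+\int_\Om Fu\ge\mathcal E-\|F\|\mathcal E^{1/2}.
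\]
Choose $R$ so that $C/\ell_R$ is small compared with $2-\al$. Young's inequality then yields \eqref{eq:stat}.
\end{proof}

\begin{theorem}\label{thm:local}
Let $0$ be a zero of $w$ of finite type with $\al(0)<2$, and let $\kappa>0$. There is $R>0$ such that, for every $C^2$ domain with $0\in\Om\subset B_R$ and for
\[
\Gamma=\{x\in\pt\Om:x\cdot\nu>-\kappa|x|\},
\]
inequality \eqref{eq:W} holds for some $T$, and \eqref{eq:S} holds for every $T>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:H1}, $H\cdot\nu\le0$ on $\pt\Om\setminus\Gamma$ when $R$ is small. Thus \eqref{eq:stat} implies \eqref{eq:res}, and Lemma \ref{lem:spectral} applies.
\end{proof}

\subsection{Failure of observability}

\begin{theorem}\label{thm:fail}
If $2\le\al(z)<\infty$ for some $z\in Z$, then \eqref{eq:W} fails for every $T>0$, even with $\Gamma=\pt\Om$.
\end{theorem}

\begin{proof}
Let $z=0$ and fix $T$.

{\it Step 1. A ray that stays near the origin.} The rays solve
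\[
\dot x=w\xi,\qquad\dot\xi=-\tfrac12|\xi|^2\nabla w,\qquad w|\xi|^2=1 .
\]
Put $J=H(x)\cdot\xi$. Near $0$, Theorem \ref{thm:H} gives
\begin{equation}\label{eq:J}
\dot J=w\,DH\xi\cdot\xi-\frac{H\cdot\nabla w}{2w}\ge1-\frac\al2-\frac C\ell,
\qquad|J|\,|\dot x|\le2|x| .
\end{equation}
By \eqref{eq:loj}, there are points $x_n\to0$ with $w(x_n)\le C|x_n|^\al$. Start a ray at $x_n$ in the outward radial direction. Then $J(0)\ge2c|x_n|^{1-\al/2}\ge2c$, with $c>0$ independent of $n$.

As long as $J\ge c$ and $t\le T$, we have $|\dot x|\le2|x|/c$, and hence
\begin{equation}\label{eq:stay}
e^{-2T/c}|x_n|\le|x(t)|\le e^{2T/c}|x_n| .
\end{equation}
On the same time interval, \eqref{eq:J} gives
\[
J(t)\ge2c|x_n|^{1-\al/2}-\Big(\frac\al2-1+o(1)\Big)T\qquad(n\to\infty).
\]
The right side tends to $2c$ if $\al=2$, and to $+\infty$ if $\al>2$. So for large $n$ the function $J$ cannot reach $c$ before time $T$. For such an $n$, the ray exists and satisfies \eqref{eq:stay} on all of $[0,T]$.

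{\it Step 2. Gaussian beams.} This ray lies in a compact subset of $\Om\setminus Z$, where $w$ is smooth and positive. The Gaussian beam construction \cite{Ralston,MZ} gives smooth functions $\widetilde\psi_l$, supported for $0\le t\le T$ in a fixed compact subset of $\Om\setminus Z$, with initial energy $1$ and $(\pt_t^2+\A)\widetilde\psi_l\to0$ in $L^2(Q)$. Let $\psi_l$ be the exact solution with the same initial data. Applying \eqref{eq:hidW} to $\psi_l-\widetilde\psi_l$ shows that $\pt_\nu\psi_l\to0$ in $L^2(\Sigma)$. This rules out \eqref{eq:W}.
\end{proof}

\subsection{Observability in general domains}

In a large domain, rays may be trapped far from $Z$, so a condition on them is needed. We use the generalized rays of the metric $w^{-1}\mathrm dx^2$ and the notion of a non-diffractive boundary point from \cite{BLR}. A ray is \emph{maximal} if it is continued in both directions for as long as it remains in $\overline\Om\setminus Z$.

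\begin{definition}\label{def:G}
The pair $(\Om,\Gamma)$ satisfies the \emph{geometric control condition outside $Z$} if $\pt\Om$ is $C^\infty$, no geodesic has contact of infinite order with $\pt\Om$, and every maximal generalized ray meets $\Gamma$ at a non-diffractive point.
\end{definition}

No uniform bound on the hitting time is assumed. Rays running from one zero to another, or back to the same one, must also meet $\Gamma$.

We use the propagation theorem for microlocal defect measures \cite{Burq,BG}, which is the measure form of the theorem of \cite{BLR}. It is local along rays, so it applies outside $Z$. Assume the first two requirements of Definition \ref{def:G}. Let $\psi_n$ vanish on $\pt\Om$ and tend weakly to $0$ in $H^1_{\rm loc}(\R\times(\overline\Om\setminus Z))$. Suppose that $(\pt_t^2+\A)\psi_n\to0$ in $L^2_{\rm loc}$ on this set, and that $\pt_\nu\psi_n\to0$ in $L^2_{\rm loc}(\R\times\Gamma)$. Then the support of any microlocal defect measure of $(\psi_n)$ is a union of maximal generalized bicharacteristics, and it contains no non-diffractive point over $\Gamma$. If the measure vanishes, the corresponding subsequence converges strongly.

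\begin{theorem}\label{thm:global}
Let all zeros of $w$ be of finite type, and let $(\Om,\Gamma)$ satisfy the geometric control condition outside $Z$. Then \eqref{eq:W} holds for some $T$ if and only if
\[
\al(z)<2\qquad\text{for every }z\in Z .
\]
In that case \eqref{eq:S} holds for every $T>0$.
\end{theorem}

\begin{proof}
Necessity is Theorem \ref{thm:fail}. For sufficiency, by Lemma \ref{lem:spectral} we need only prove \eqref{eq:res}. If it fails, there are $\tau_n\to\infty$ and $u_n\in D(\A)$ with
\[
\|u_n\|=1,\qquad\|(\A-\tau_n^2)u_n\|+\|\pt_\nu u_n\|_{L^2(\Gamma)}=o(\tau_n).
\]
Testing with $u_n$ gives $\int_\Om w|\nabla u_n|^2=O(\tau_n^2)$. The functions $\psi_n=\tau_n^{-1}e^{\im\tau_nt}u_n$ therefore satisfy the hypotheses of the propagation theorem. By Definition \ref{def:G}, their defect measure vanishes. Along a subsequence,
\begin{equation}\label{eq:outside}
u_n\to0,\qquad\tau_n^{-1}\nabla u_n\to0\qquad\text{in }L^2_{\rm loc}(\overline\Om\setminus Z).
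\end{equation}

Let $z\in Z$. Choose a ball $B(z,R)\subset\Om$ to which Proposition \ref{prop:stat} applies, and $\chi\in C_0^\infty(B(z,R))$ equal to $1$ near $z$. The commutator $[\A,\chi]$ is a first order operator supported away from $Z$. By \eqref{eq:stat} and \eqref{eq:outside},
\[
\tau_n\|\chi u_n\|\le C\|\chi(\A-\tau_n^2)u_n\|+C\|[\A,\chi]u_n\|=o(\tau_n).
\]
Together with \eqref{eq:outside}, this contradicts $\|u_n\|=1$.
\end{proof}

\begin{remark}\label{rem:sharp}
(1) For the Schr\"odinger equation, the condition $\al<2$ cannot be replaced by $\al\le2$. Let $w=|x|^2$, and let
\[
u_n=|x|^{-N/2}\phi(n^{-1}\log|x|),\qquad0\ne\phi\in C_0^\infty(-2,-1).
\]
Then $(\A-N^2/4)u_n=-n^{-2}|x|^{-N/2}\phi''(n^{-1}\log|x|)$. The norm of this function in $H^1(\Om;w)$ is $O(n^{-2})\|\sqrt w\nabla u_n\|$. Apply \eqref{eq:hidS} to the difference between $e^{\im N^2t/4}u_n$ and the solution with datum $u_n$. It follows that \eqref{eq:S} fails for every $T$.

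(2) A bound on the size of $w$ cannot replace the smoothness of $f$ in \eqref{eq:type}. For $0<\al<2$, the weight $w=|x|^\al\big(2+\sin(5\log|x|)\big)$ is comparable to $|x|^\al$. However, $x\cdot\nabla w=2w$ on a sequence of spheres shrinking to $0$. Their great circles are closed rays, so Step 2 in the proof of Theorem \ref{thm:fail} rules out \eqref{eq:W}.
\end{remark}

\section{Conclusion}\label{S6}

For isolated interior zeros of finite type, the \L ojasiewicz exponent measures the strength of the degeneracy. Below $2$, the wave and Schr\"odinger equations are observable in small domains, and in general domains under the geometric control condition outside the zeros. From $2$ on, observability of the wave equation is lost in every domain. One vector field gives both conclusions.

Several questions remain. We have not determined when the Schrödinger equation is observable for a non-radial coefficient with $\al\ge2$. Zeros of infinite type, and unobserved rays joining two zeros, are outside our assumptions. Finally, the proofs use compactness, so they give no explicit bound for the observability constants or for the observation time of the wave equation.

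\end{document}
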